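# A sharp invariance principle for least squares regression with heavy-tailed, arbitrarily dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Wellner showed that errors with enough moments do not change the rate of the nonparametric least squares estimator (LSE). We show that over convex models they do not change the estimator itself, to first order. Let the model have uniform entropy exponent $\alpha\in(0,2)$, and let the errors have a weak $p$-th moment, $p>2$. The errors are independent of the covariates but may depend on one another in any way. Apart from the effect of their sample mean, the LSE can then be coupled with the LSE of the Gaussian white noise model within $L_2$ distance

$$
n^{-(\frac12-\frac1{2p})\max\{1,\,2-\alpha\}}\ \vee\ n^{-\frac{2(1+\alpha)}{(2+\alpha)^2}}\ \vee\ n^{-\frac1{2\alpha}},
$$

up to a logarithmic factor in the last term only. None of the three terms can be improved.

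For i.i.d. errors we find the necessary and sufficient tail condition for this distance to be negligible against the rate $n^{-1/(2+\alpha)}$. For heavier tails, the LSE is described by white noise together with a bounded number of the largest errors. No such principle holds under a bracketing entropy condition. The main tool is a coupling version of the Han–Wellner multiplier inequality.

## 1. Introduction

### 1.1. Motivation and problems

Let $X_1,\dots,X_n$ be i.i.d. with law $P$, and let $\xi=(\xi_1,\dots,\xi_n)$ be independent of them. We observe the $X_i$ and

$$
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,
$$

where $f_0$ belongs to a bounded class $\mathcal F$ with entropy of order $\epsilon^{-\alpha}$, $0<\alpha<2$. An LSE $\hat f_n$ minimizes $\sum_i(Y_i-f(X_i))^2$ over $\mathcal F$. Write $\|\cdot\|$ for the $L_2(P)$ norm and put

$$
\delta_n=n^{-1/(2+\alpha)}.
$$

Han and Wellner [13] proved that errors in $L_{p,1}$ give

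$$
\|\hat f_n-f_0\|=O_{\mathbf P}\big(\delta_n\vee n^{-\frac12+\frac1{2p}}\big).\tag{1.1}
$$

For centered classes they allow any dependence among the errors. Refinements using local envelopes appear in [14, 17].

Thus, for $p\ge1+2/\alpha$, the LSE obeys the same upper bound as under Gaussian errors. It does not follow that it behaves in the same way. The bound (1.1) does not identify its distribution or its exact risk, and it does not show whether it adapts at a particular $f_0$.

The natural benchmark for such questions is the white noise model. Let $W$ be an isonormal Gaussian process on $L_2(P)$. The white noise LSE at noise level $\sigma$ is

$$
\tilde f_n(\sigma)=\operatorname*{argmax}_{f}\Big\{\frac{2\sigma}{\sqrt n}W(f-f_0)-\|f-f_0\|^2\Big\},
$$

where $f$ ranges over the $L_2(P)$ closure of $\mathcal F$.

**Question 1.** *How closely can $\hat f_n$ be coupled with a white noise LSE? For which errors is the distance of smaller order than $\delta_n$?*

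We work under the following conditions, with a constant $A\ge1$.

**(F)** $\mathcal F$ is convex and contains $f_0$. The class $\mathcal H=\mathcal F-\mathcal F$ is uniformly bounded by $A$, and $\log\mathcal N(\epsilon,\mathcal H,L_2(Q))\le A\epsilon^{-\alpha}$ for all $\epsilon>0$ and all finitely supported probability measures $Q$.

**(E$_p$)** $n^{-1}\sum_i\mathbb P(|\xi_i|>t)\le At^{-p}$ for all $t>0$.

Condition (F) covers bounded monotone functions, Hölder balls of smoothness above $d/2$, bounded Lipschitz convex functions in dimension at most three, and convex hulls of bounded VC classes. The law $P$ is arbitrary.

Define

$$
\rho_n=n^{-(\frac12-\frac1{2p})\max\{1,\,2-\alpha\}},\qquad 
\tau_n=n^{-\frac{2(1+\alpha)}{(2+\alpha)^2}},\qquad 
\nu_n=n^{-\frac1{2\alpha}} .
$$

Theorems 2 and 3 show that the answer to the first part of Question 1 is $\rho_n\vee\tau_n\vee\nu_n$, up to a logarithmic factor on $\nu_n$. Both $\tau_n$ and $\nu_n$ are smaller than $\delta_n$ by a power of $n$. The rate $\rho_n$ equals $\delta_n$ at

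$$
p_\alpha=\begin{cases}1+2/(2-\alpha^2),&0<\alpha\le1,\\ 1+2/\alpha,&1\le\alpha<2.\end{cases}
$$

For i.i.d. errors, Theorem 4 shows that the answer to the second part is exactly

$$
t^{p_\alpha}\,\mathbb P(|\xi_1|>t)\to0\qquad(t\to\infty).
$$

Theorem 5 describes the LSE for heavier tails.

As in [13], the problem leads to a multiplier process. Here we must approximate that process, and a bound on its size is not enough.

**Question 2.** *How closely can $\sum_i\xi_i(h(X_i)-Ph)$ be coupled with a Gaussian process, uniformly over a localized class, when the multipliers are heavy-tailed and dependent?*

Several earlier results bear on Question 1.

- Strong approximation of partial sums has been applied to monotone estimators, whose explicit form makes this possible [8].
- Le Cam equivalence with white noise is known for smooth models with Gaussian errors or regular error densities [3, 11]. It does not identify the law of a prescribed estimator.
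- Universality of regularized least squares is known in high-dimensional linear models [12].
- Random design neutralizes dependence among the errors for minimax rates [26], and for the limit law of $t$-statistics in linear regression [27]. The latter is the closest finite-dimensional precedent for our theorem.

Section 2 answers Question 2, and Section 3 answers Question 1. Sections 4–6 contain the proofs.

### 1.2. Notation

Put $\bar\xi=n^{-1}\sum_i\xi_i$ and $s_n^2=n^{-1}\sum_i\xi_i^2$. Let $\xi_k^*$ be the $k$-th largest of the $|\xi_i|$, with $\xi_k^*=0$ for $k>n$. The symbol $\sum'_k$ denotes a sum over $k\in\{1,2,4,\dots\}$ with $k\le n$.

We write $\mathcal H_r=\{h\in\mathcal H:\|h\|\le r\}$ and $\|\Lambda\|_{\mathcal G}=\sup_{g\in\mathcal G}|\Lambda(g)|$. The class $\mathcal F$ is *centered* if $Pf$ is constant on it. The empirical measure of the covariates is $\mathbb P_n$, the Euclidean norm is $|\cdot|$, and $G$ is a standard Gaussian vector. Unless stated otherwise, constants in $\lesssim$ depend only on $\alpha,p,A$.

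The covariate space is standard Borel, and each class has a countable subclass that is sequentially dense for pointwise convergence. We assume that a measurable LSE has been chosen. Under (F), Dudley's theorem gives a version of $W$ that is linear on the span of $\mathcal H$ and uniformly continuous on $\mathcal H$, with

$$
\mathbb E\|W\|_{\mathcal H_r}^2\lesssim r^{2-\alpha}.\tag{1.2}
$$

We always use this version. Couplings are constructed on an enlarged probability space.

## 2. The multiplier coupling inequality

### 2.1. Upper bound

Let $\mathcal G$ be a convex, symmetric, uniformly bounded class. For points $x_1,\dots,x_m$ and $J\subset\{1,\dots,m\}$, let $Q_J$ be the empirical measure of $(x_i)_{i\in J}$.

A *$(d,\epsilon)$-configuration*, with $d\ge1$ an integer, is a set $J$ with $|J|\ge d$ together with $2^d$ members of $\mathcal G$ at pairwise $L_2(Q_J)$ distances greater than $\epsilon$. Define

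$$
D(x_1,\dots,x_m)=\sup\{d\epsilon:\text{a }(d,\epsilon)\text{-configuration exists}\},
$$

with $\sup\emptyset=0$, and put $D_m(\mathcal G)=\mathbb E D(X_1,\dots,X_m)$.

**Theorem 1.** *Suppose that $D_m(\mathcal G)\le\kappa m^\beta\log(em)$ for all $m\ge1$, where $0\le\beta<1/2$. For every random vector $\xi$ independent of the covariates, there is a $P$-Brownian bridge $\mathbb G$, independent of $\xi$, such that*

$$
\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^n\xi_i\big(g(X_i)-Pg\big)-\sqrt n\,s_n\,\mathbb G(g)\Big|
\le C_\beta\,\kappa\sum\nolimits'_k k^\beta\log^7(ek)\,\mathbb E\xi_k^*.\tag{2.1}
$$

The logarithm involves the rank $k$ and not the sample size. This is what later gives an exact tail condition.

**Corollary 1.** *Under (E$_p$) with $p>1$, the right side of (2.1) is at most $C\kappa n^{1/p}$ if $\beta<1/p$, and at most $C\kappa n^\beta\log^8(en)$ otherwise. Here $C=C(\beta,p,A)$.*

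*Proof.* Apply Markov's inequality to the number of errors exceeding $t$ in absolute value. This gives

$$
\mathbb E\xi_k^*\le\int_0^\infty\min\Big\{1,\ \frac1k\sum_i\mathbb P(|\xi_i|>t)\Big\}\,dt\lesssim(n/k)^{1/p}.\tag{2.2}
$$

Now sum over $k$. ∎

Whenever (F) is assumed, we use the exponents

$$
(\beta,\theta)=\begin{cases}\big(\frac{1-\alpha}{2-\alpha},\ \frac{2-2\alpha}{2-\alpha}\big),&\alpha<1,\\[2pt] \big(1-\frac1\alpha,\ 0\big),&\alpha\ge1.\end{cases}
$$

Direct calculation gives

$$
n^{1/p}\rho_n^\theta=n\rho_n^2,\qquad \beta<1/p_\alpha<1/2.\tag{2.3}
$$

**Proposition 1.** *Under (F), $D_m(\mathcal H_r)\lesssim r^\theta m^\beta\log(em)$ for all $m\ge1$ and $r>0$.*

### 2.2. Comparison with earlier inequalities

Corollary 1 of [13] bounds the *size* of the multiplier process by $n^{\beta\vee1/p}$ when the Rademacher averages grow like $m^\beta$. Corollary 1 above gives a bound of the same form for its *distance to a Gaussian process*. Here $\beta$ is the growth exponent of $D_m$, which can be much smaller. The device of sorting the multipliers comes from [13] and from the classical multiplier inequality [25, Section 2.9].

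Extensions of the Komlós–Major–Tusnády construction [16] to function classes rely on Haar expansions or bounded variation [15, 5]. Rio [20] obtained a rate of the form $n^\beta+n^{1/p}$, up to logarithms, for i.i.d. partial sums indexed by regular VC classes of sets. Couplings based on a single net [2, 4] need less structure, but they pay a power of the cardinality of the net.

## 3. Nonparametric regression: least squares estimation

### 3.1. Upper bound for the distance to the white noise LSE

Put $r_n=\rho_n\vee\tau_n\vee\nu_n\log^4(en)$.

**Theorem 2.** *Assume (F) and (E$_p$) with $p>2$. There is an isonormal process $W$, independent of $\xi$, such that*

$$
\mathbb E\|\hat f_n-\tilde f_n(s_n)\|\lesssim r_n+\mathbb E|\bar\xi|.\tag{3.1}
$$

*The last term can be omitted if $\mathcal F$ is centered. For every constant $\sigma\ge0$,*

$$
\mathbb E\|\tilde f_n(s_n)-\tilde f_n(\sigma)\|\lesssim\delta_n\,\big(\mathbb E|s_n-\sigma|\big)^{2/(2+\alpha)}.\tag{3.2}
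$$

*If the errors are i.i.d. with mean zero and variance $\sigma^2>0$, then, with a constant also depending on $\sigma$,*

$$
\mathbb E\|\hat f_n-\tilde f_n(\sigma)\|\lesssim r_n.\tag{3.3}
$$

In a centered model, the errors therefore affect the law of the LSE only through the number $s_n$, up to a Wasserstein distance of order $r_n$. They may have long memory, be deterministic, or all be equal. The Gaussian randomness comes from the design.

The loss itself has a deterministic equivalent.

**Corollary 2.** *In the setting of (3.3), let $R_n=\mathbb E\|\tilde f_n(\sigma)-f_0\|$. Then*

$$
\mathbb E\big|\,\|\hat f_n-f_0\|-R_n\big|\lesssim r_n .
$$

So at every $f_0$ with $R_n/r_n\to\infty$, the ratio of the loss to the white noise risk tends to one. This includes points of adaptation, where $r_n\ll R_n\ll\delta_n$. Concentration of the loss in the Gaussian model is due to Chatterjee [6] and to van de Geer and Wainwright [24].

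Theorem 2 follows from Section 2 through a deterministic reduction. Let $\Lambda$ be linear on the span of $\mathcal H$ and bounded on $\mathcal H$. By the parallelogram identity, all maximizing sequences in $\mathcal F$ for

$$
f\mapsto 2\Lambda(f-f_0)-\|f-f_0\|^2
$$

have the same $L_2(P)$ limit, which we call $\tilde f[\Lambda]$. In particular, $\tilde f_n(\sigma)=\tilde f[\sigma n^{-1/2}W]$. Put

$$
\Lambda_n(h)=\frac1n\sum_i\xi_ih(X_i),\qquad 
\Xi(\delta,r)=\sup_{g\in\mathcal H_\delta,\ h\in\mathcal H_r}|(\mathbb P_n-P)gh| .
$$

**Proposition 2.** *Assume (F). For any two such functionals $\Lambda,\Lambda'$ and any $r,\delta>0$,*

$$
\|\tilde f[\Lambda]-\tilde f[\Lambda']\|\le r\vee r^{-1}\|\Lambda-\Lambda'\|_{\mathcal H_r}.\tag{3.4}
$$

*If $\Xi(r,r)\le r^2/2$, then*

$$
\|\hat f_n-\tilde f[\Lambda]\|\le r+\frac2r\Big\{\|\Lambda_n-\Lambda\|_{\mathcal H_r}+\big(1+\delta^{-2}\|\Lambda\|_{\mathcal H_\delta}\big)\,\Xi(\delta,r)\Big\}.\tag{3.5}
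$$

### 3.2. Lower bound for the distance to the white noise LSE

**Theorem 3.** *Let $\alpha\in(0,2)$ and $p>2$, and let $P$ be uniform on $[0,1]$. There are constants $A,c>0$ and i.i.d. mean-zero errors satisfying (E$_p$), of variance $\sigma^2$, with the following property. For every large $n$, some model satisfying (F) has*

$$
\mathbb P\big(\|\hat f_n-\tilde f_n(\sigma)\|\ge c(\rho_n\vee\tau_n\vee\nu_n)\big)\ge c
$$

*for every choice of LSE and every coupling.*

The three terms have different causes.

- The term $\rho_n$ comes from the largest error. For $\alpha\ge1$ it is the second term of (1.1).
- The term $\tau_n$ comes from the bias of the LSE. Evaluated at random design points, the bias acts as additional noise.
- The term $\nu_n$ comes from cells with too few observations for the central limit theorem to apply.

The models may depend on $n$, as in Theorem 4 of [13]. The upper bound is uniform over models, so the two results match. The only gap is the logarithmic factor on $\nu_n$, which we have not removed.

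### 3.3. Positive and negative implications for the LSE

The positive implication is an exact criterion for Gaussian behavior.

**Theorem 4.** *Fix $\alpha\in(0,2)$, and let the errors be i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$. The following are equivalent.*

1. *$t^{p_\alpha}\mathbb P(|\xi_1|>t)\to0$ as $t\to\infty$.*
2. *For every $A$ and every sequence of models satisfying (F), there are couplings with $\|\hat f_n-\tilde f_n(\sigma)\|=o_{\mathbf P}(\delta_n)$.*

*Under (1), the conclusion also holds in expectation. It remains true for stationary ergodic errors, provided that the models are centered or $\mathbb E|\bar\xi|=o(\delta_n)$.*

Since $p_\alpha\le3$, a finite third moment gives the invariance principle for every $\alpha\in(0,2)$.

The negative implication is that white noise alone does not describe the LSE under heavier tails. However, only a bounded number of observations are responsible. Let $O_K$ index the $K$ largest absolute errors, with ties broken by index. Put

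$$
\Lambda^{K}(h)=\frac1n\sum_{i\in O_K}\xi_ih(X_i)+\frac1n\Big(\sum_{i\notin O_K}\xi_i^2\Big)^{1/2}W(h).
$$

**Theorem 5.** *Assume (F) and (E$_p$) with $1<p\le p_\alpha$. Suppose that $\mathcal F$ is centered or that $\bar\xi=o_{\mathbf P}(\rho_n)$. For every $\eta\in(0,1)$ there is $K=K(\eta,\alpha,p,A)$ such that, for all large $n$,*

$$
\mathbb P\big(\|\hat f_n-\tilde f[\Lambda^K]\|>\eta\rho_n\big)\le\eta
$$

*for an isonormal process $W$ independent of $\big(\xi,(X_i)_{i\in O_K}\big)$.*

### 3.4. An impossibility result

The rate (1.1) holds under either uniform or bracketing entropy. The invariance principle distinguishes the two conditions.

**Proposition 3.** *For every $\alpha\in(0,2)$ there are bounded i.i.d. mean-zero errors and uniformly bounded convex models with $\log\mathcal N_{[\,]}(\epsilon,\mathcal F,L_2(P))\lesssim\epsilon^{-\alpha}$ such that, for some $c>0$, every LSE and every coupling,*

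$$
\mathbb P\big(\|\hat f_n-\tilde f_n(\sigma)\|\ge c\delta_n\big)\to1,\qquad \sigma^2=\mathbb E\xi_1^2 .
$$

## 4. Proofs for the main results: main steps

### 4.1. Preliminaries

We use symmetrization, Dudley's bound, Talagrand's inequality and Gaussian concentration in their standard forms [10, 25]. We also need four further facts. Throughout, $\|\cdot\|_*$ is a seminorm on $\mathbb R^q$.

**(T1)** For every $q\times q$ matrix $B$, $\mathbb E\|BG\|_*\le\|B\|_{\rm op}\,\mathbb E\|G\|_*$. This follows from covariance domination and Jensen's inequality.

**(T2)** (Maurey–Pisier; [18, Theorem 2.2].) Let $b:\mathbb R^q\to\mathbb R^q$ be smooth, with $b$ and its Jacobian $Db$ of at most exponential growth, and suppose $\mathbb Eb(G)=0$. If $G'$ is an independent copy of $G$, then
$$
\mathbb E\|b(G)\|_*\le\tfrac\pi2\,\mathbb E\|Db(G)G'\|_* .
$$

**(T3)** (The $MM^*$ estimate; [19, Chapters 2–3].) Let $\mathcal K\subset\mathbb R^d$ be a symmetric convex body, with support function $h_{\mathcal K}$ and gauge $\mathfrak g_{\mathcal K}$. Some positive definite $T$ satisfies
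$$
\mathbb E\,h_{\mathcal K}(TG)\cdot\mathbb E\,\mathfrak g_{\mathcal K}(T^{-1}G)\le Cd\log(ed).
$$

**(T4)** Under (F), the entropy of $\mathcal H$ in the maximum norm on any $n$ points is $\lesssim\epsilon^{-\alpha}\log^2(enA/\epsilon)$ for $0<\epsilon\le A$.

For (T4), the covering lemma of [1] bounds this entropy by $C(1+v)\log^2(enA/\epsilon)$, where $v$ is the fat-shattering dimension at scale $c\epsilon$. Condition (F) and the Varshamov–Gilbert bound give $v\lesssim\epsilon^{-\alpha}$.

### 4.2. Proof of Theorem 1

We use two lemmas, proved in Section 6.

**Lemma 1.** *For any $x_1,\dots,x_m$ there are vectors $v_1,\dots,v_m$ in the Euclidean unit ball of some $\mathbb R^q$, and a seminorm $\|\cdot\|_*$, such that*

$$
\sup_{g\in\mathcal G}\Big|\sum_ic_ig(x_i)\Big|\le\Big\|\sum_ic_iv_i\Big\|_*\quad\text{for all }c\in\mathbb R^m,
$$

*and $\mathbb E\|G\|_*\le C\log^{7/2}(em)\,D(x_1,\dots,x_m)$.*

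Factorizations of this kind were used for vector balancing in [7]. The decomposition behind the proof follows the method of [19, Chapter 9].

**Lemma 2.** *Let $V_1,\dots,V_k$ be independent. Suppose that each is uniform on a list of four vectors in the Euclidean unit ball whose sum is zero. For every seminorm, two copies $S,S'$ of $\sum_iV_i$ can be coupled so that*

$$
\mathbb E\|S+S'\|_*\le C\log^{5/2}(ek)\,\mathbb E\|G\|_* .
$$

Its proof gives a Wasserstein central limit theorem in an arbitrary seminorm. See [9, 21] for Euclidean and coordinatewise results of this type.

*Proof of Theorem 1.* Fix a finite subclass $\mathcal G_0\subset\mathcal G$. Let $\mathsf W$ be the Wasserstein-1 distance between laws on $\mathbb R^{\mathcal G_0}$, equipped with the maximum norm. For deterministic $a\in\mathbb R^k$, put

$$
T(a)=\sum_{i\le k}a_i(\delta_{X_i}-P),\qquad a^+=\tfrac12(a,a,a,-a)\in\mathbb R^{4k}.
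$$

**Step 1: replacing one observation by four.** Take i.i.d. $X_{il}\sim P$ for $i\le k$ and $l\le4$, and independent uniform labels $\iota_i\in\{1,2,3,4\}$. Set

$$
\mu_i=\tfrac14\sum_l\delta_{X_{il}},\qquad M=\sum_ia_i(\mu_i-P),\qquad U(\iota)=\sum_ia_i(\delta_{X_{i\iota_i}}-\mu_i).
$$

Then $M+U(\iota)$ has the law of $T(a)$. The measure $2\mu_i-\delta_{X_{i\iota_i}}$ gives weight $1/2$ to three of the four points and $-1/2$ to the other. Hence $M-U(\iota)$ has the law of $T(a^+)$.

Condition on the $X_{il}$, and take vectors $v_{il}$ from Lemma 1. Apply Lemma 2 to

$$
V_i=\frac{a_i}{2\|a\|_\infty}\Big(v_{i\iota_i}-\frac14\sum_lv_{il}\Big).
$$

Lifting the coupling to the labels gives $\iota,\iota'$ with

$$
\mathbb E\big[\|U(\iota)+U(\iota')\|_{\mathcal G}\,\big|\,(X_{il})\big]\le C\|a\|_\infty\log^6(ek)\,D\big((X_{il})\big).
$$

Test against Lipschitz functions and integrate over the $X_{il}$. Kantorovich duality gives

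$$
\mathsf W\big(T(a),T(a^+)\big)\le C\kappa\|a\|_\infty k^\beta\log^7(ek).
$$

**Step 2: iteration.** After $j$ replacements, the coefficient vector has length $4^jk$, maximum norm $2^{-j}\|a\|_\infty$ and Euclidean norm $|a|$. By Lindeberg's theorem, the corresponding sums converge in law to $|a|\mathbb G$. Their covariances are constant, so they also converge in $\mathsf W$. Since $\beta<1/2$, the errors in Step 1 are summable, and

$$
\mathsf W\big(T(a),|a|\mathbb G\big)\le C_\beta\kappa\|a\|_\infty k^\beta\log^7(ek).\tag{4.1}
$$

**Step 3: sorting.** For $a\in\mathbb R^n$, group the coordinates whose absolute values have ranks in $[k,2k)$, for $k=1,2,4,\dots$. Apply (4.1) independently to each group. The resulting Gaussian processes are independent, and their sum has the law of $|a|\mathbb G$. Thus

$$
\mathsf W\big(T(a),|a|\mathbb G\big)\le C_\beta\kappa\sum\nolimits_k'k^\beta\log^7(ek)\,a_k^* .
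$$

Let $\mathcal G_0$ increase to a countable dense subclass. The couplings of the array $(g(X_i))_{g,i}$ with $\mathbb G$ form a weakly compact set. The expected error is jointly lower semicontinuous in $a$ and in the coupling. The bound therefore passes to the limit, and the coupling can be selected measurably in $a$.

Finally, use this coupling conditionally on $\xi=a$. The conditional law of $\mathbb G$ does not depend on $a$, so $\mathbb G$ is independent of $\xi$. ∎

### 4.3. Proof of Proposition 1

By (F), a $(d,\epsilon)$-configuration has $d\lesssim\epsilon^{-\alpha}$, and hence $d\epsilon\lesssim d^{1-1/\alpha}$. Since $d\le m$, this proves the result for $\alpha\ge1$.

Let $\alpha<1$. We average configurations from independent samples to obtain an entropy lower bound for $\mathcal H$. The averaging is in the spirit of Maurey's empirical method. A related use of convexity appears in [23].

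Fix $d$ and $\epsilon$. Let $q$ be the probability that $X_1,\dots,X_m$ admit a $(d,\epsilon)$-configuration in $\mathcal H_r$, and suppose $q>0$. Put

$$
c=\frac1{16},\qquad R=1+\Big\lfloor\frac{c^2\epsilon^2dq}{mr^2}\Big\rfloor .
$$

Draw $R$ independent samples of size $m$, each conditioned to admit a configuration. For sample $a$, choose one from the countable dense subclass, with measure $Q_a$ and functions $h_{a,1},\dots,h_{a,2^d}$. Let $\bar h_a$ be the average of these functions. For every fixed $g$,

$$
\mathbb E\|g\|_{L_2(Q_a)}^2\le\frac m{dq}\|g\|^2.
$$

Take independent uniform labels $\iota_a\in\{1,\dots,2^d\}$, and define

$$
h=\frac1R\sum_ah_{a,\iota_a}\in\mathcal H,\qquad \zeta_a=\sum_{b\ne a}(h_{b,\iota_b}-\bar h_b).
$$

The function $\zeta_a$ is independent of sample $a$, and $\mathbb E\|\zeta_a\|^2\le(R-1)r^2$. Hence $\mathbb E\|\zeta_a\|^2_{L_2(Q_a)}\le c^2\epsilon^2$. Fix a realization of the samples for which

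$$
\frac1R\sum_a\mathbb E_\iota\|\zeta_a\|_{L_2(Q_a)}^2\le c^2\epsilon^2 .
$$

Let $Q=R^{-1}\sum_aQ_a$. Let $\pi(h)$ be a nearest point to $h$ in a minimal $(c\epsilon/R)$-net of $\mathcal H$ in $L_2(Q)$. The functions $u_a=R\pi(h)-\sum_{b\ne a}\bar h_b$ satisfy

$$
u_a-h_{a,\iota_a}=R(\pi(h)-h)+\zeta_a,
\qquad
\frac1R\sum_a\mathbb E_\iota\|u_a-h_{a,\iota_a}\|_{L_2(Q_a)}^2\le4c^2\epsilon^2 .
$$

Nearest-neighbor decoding therefore recovers the labels from $\pi(h)$ with average error probability at most $16c^2=1/16$. Let $H_2$ be the binary entropy function. Independence of the labels and Fano's inequality give

$$
\log_2\mathcal N(c\epsilon/R,\mathcal H,L_2(Q))\ge\sum_aI(\iota_a;\pi(h))\ge R\big(\tfrac{15}{16}d-H_2(\tfrac1{16})\big)\ge\frac{Rd}2 .
$$

By (F), $R^{1-\alpha}d\epsilon^\alpha\lesssim1$. Substituting the definition of $R$ yields

$$
q\lesssim mr^2(d\epsilon)^{-1/\beta}.
$$

If $D(X_1,\dots,X_m)>u$, there is a $(d,u/(2d))$-configuration for some power of two $d\le m$. A union bound gives

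$$
\mathbb P\big(D(X_1,\dots,X_m)>u\big)\lesssim mr^2\log(em)\,u^{-1/\beta}.
$$

Integrating, we get $D_m(\mathcal H_r)\lesssim(mr^2\log(em))^\beta$, which is enough. ∎

### 4.4. Proof of Theorem 2

*Proof of Proposition 2.* Let $(f_j)$ be a maximizing sequence for $\Lambda$, with gaps $\epsilon_j\to0$. Compare $f_j$ with $f_j+\sqrt{\epsilon_j}(f-f_j)$. This shows that, uniformly in $f\in\mathcal F$,

$$
\Lambda(f-f_j)-P\big[(f_j-f_0)(f-f_j)\big]\le o(1).\tag{4.2}
$$

Let $(f_j')$ be a maximizing sequence for $\Lambda'$, and put $h=f_j-f_j'$. Adding the two versions of (4.2) gives $\|h\|^2\le(\Lambda-\Lambda')(h)+o(1)$. By convexity, $h\in(1\vee\|h\|/r)\mathcal H_r$. This proves (3.4).

Now put $h=\hat f_n-f_j$ and $g=f_j-f_0$. Optimality of the LSE gives $\mathbb P_nh^2\le\Lambda_n(h)-\mathbb P_ngh$. Together with (4.2),

$$
\mathbb P_nh^2\le(\Lambda_n-\Lambda)(h)-(\mathbb P_n-P)gh+o(1).
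$$

If $\|h\|>r$, the hypothesis on $\Xi(r,r)$ gives $\mathbb P_nh^2\ge\|h\|^2/2$. Rescaling $h$ into $\mathcal H_r$ and $g$ into $\mathcal H_\delta$, we obtain

$$
\frac{\|h\|^2}2\le\frac{\|h\|}r\Big\{\|\Lambda_n-\Lambda\|_{\mathcal H_r}+\Big(1\vee\frac{\|g\|}\delta\Big)\Xi(\delta,r)\Big\}+o(1).
$$

By (3.4) with $\Lambda'=0$, the limit of $\|g\|$ is at most $\delta\vee\delta^{-1}\|\Lambda\|_{\mathcal H_\delta}$. Letting $j\to\infty$ proves (3.5). ∎

The next lemma is proved in Section 6.

**Lemma 3.** *Under (F), for $\delta,r\ge n^{-1/2}\log(en)$,*

$$
\big(\mathbb E\,\Xi(\delta,r)^2\big)^{1/2}\lesssim n^{-1/2}\big(\delta^{\alpha/2}r^{1-\alpha/2}+r\log(en)\big).
$$

*Proof of Theorem 2.* We may assume that $n$ is large. Let $r\ge\tau_n$. Since $\tau_n^{2+\alpha}=\delta_n^\alpha/n$ and $n\tau_n^2$ is a positive power of $n$, Lemma 3 gives

$$
\mathbb E\,\Xi(\delta_n,r)^2\lesssim r^4,\qquad \mathbb E\,\Xi(r,r)=o(r^2).
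$$

The functions $h^2$, $h\in\mathcal H_r$, are bounded by $A^2$ and have variance at most $A^2r^2$. Talagrand's inequality therefore gives

$$
\mathbb P\big(\Xi(r,r)>r^2/2\big)\le e^{-cnr^2}.\tag{4.3}
$$

Apply Theorem 1 to $\mathcal H_r$, and let $\Delta_r$ be the supremum in (2.1). The class $\mathcal H_r$ has the same span as $\mathcal H$, so $\mathbb G$ extends to $\mathcal H$ by linearity. With an independent standard normal $Z$, put

$$
W(h)=\mathbb G(h)+Z\,Ph,\qquad\Lambda=s_nn^{-1/2}W .
$$

Then

$$
\|\Lambda_n-\Lambda\|_{\mathcal H_r}\le\frac{\Delta_r}n+r\big(|\bar\xi|+s_nn^{-1/2}|Z|\big),\tag{4.4}
$$

and the second term is absent if $\mathcal F$ is centered.

Since $p>2$, we have $\mathbb Es_n^2\lesssim1$. By independence and (1.2), $\mathbb E\|\Lambda\|^2_{\mathcal H_{\delta_n}}\lesssim\delta_n^4$. Apply (3.5) with $\delta=\delta_n$, followed by the Cauchy–Schwarz inequality. On the exceptional event in (4.3), the distance is at most $A$. We obtain

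$$
\mathbb E\|\hat f_n-\tilde f_n(s_n)\|\lesssim r+\frac{\mathbb E\Delta_r}{nr}+\mathbb E|\bar\xi|,\tag{4.5}
$$

again without the last term for centered classes.

Take $r=r_n$. It remains to show that $\mathbb E\Delta_r\lesssim nr^2$. We use Proposition 1 and Corollary 1.

- If $\beta<1/p$, then $\mathbb E\Delta_r\lesssim n^{1/p}r^\theta\le nr^2$, by (2.3).
- If $\beta\ge1/p$ and $\alpha\ge1$, then $\mathbb E\Delta_r\lesssim n^{1-1/\alpha}\log^8(en)\le nr^2$.
- If $\beta\ge1/p$ and $\alpha<1$, then (E$_{p'}$) holds for each $p'\in(2,1/\beta)$. The exponent of the corresponding $\rho_n$ tends to $-1/2$ as $p'\uparrow1/\beta$. Choose $p'$ so that this rate is at most $\tau_n$, and use the first case.

This proves (3.1).

By (3.4), (1.2) and independence, for every $r>0$,

$$
\mathbb E\|\tilde f_n(s_n)-\tilde f_n(\sigma)\|\lesssim r+n^{-1/2}r^{-\alpha/2}\,\mathbb E|s_n-\sigma| .
$$

Optimizing in $r$ gives (3.2).

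For i.i.d. errors, $\mathbb E|\bar\xi|\le\sigma n^{-1/2}$. Apply the von Bahr–Esseen inequality to $\xi_i^2-\sigma^2$, with exponent $2p/(p+2)$. This exponent lies in $(1,2)$ and is smaller than $p/2$. We get

$$
\mathbb E|s_n-\sigma|\le\sigma^{-1}\mathbb E|s_n^2-\sigma^2|\lesssim n^{1/p-1/2}.
$$

The right side of (3.2) is then $\lesssim n^{-2(1-1/p)/(2+\alpha)}$. This is at most $\rho_n$, because $(2+\alpha)\max\{1,2-\alpha\}\le4$. Hence (3.3) holds. ∎

*Proof of Corollary 2.* Let $r\downarrow0$ in (3.4). Shifting $W$ by $h\mapsto P(\phi h)$ moves $\tilde f_n(\sigma)$ by at most $\sigma n^{-1/2}\|\phi\|$. Gaussian concentration gives

$$
\mathbb E\big|\|\tilde f_n(\sigma)-f_0\|-R_n\big|\le C\sigma n^{-1/2}.
$$

Combine this with (3.3). ∎

### 4.5. Proofs of sufficiency in Theorem 4 and of Theorem 5

*Sufficiency in Theorem 4.* Take $p=p_\alpha$, so that $\rho_n=\delta_n$ and $\beta<1/p$. Under condition (1), the integral in (2.2) is $O((n/k)^{1/p})$ uniformly in $k$, and is $o(n^{1/p})$ for each fixed $k$. By dominated convergence, the sum in (2.1) is $o(n^{1/p})$.

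For fixed $\eta>0$ and $r=\eta\delta_n$, it follows that $\mathbb E\Delta_r=o(n\delta_n^2)$. The ergodic theorem gives $\mathbb E|s_n-\sigma|\to0$. By (4.5) and (3.2),

$$
\limsup_n\ \delta_n^{-1}\,\mathbb E\|\hat f_n-\tilde f_n(\sigma)\|\le C\eta,
$$

uniformly over the models, with $C$ independent of $\eta$. Now let $\eta$ decrease to zero slowly enough with $n$. ∎

*Proof of Theorem 5.* Here $\rho_n\ge\delta_n$ and $\beta<1/p$. Put $r=\eta\rho_n/2$. Conditionally on $\xi$, apply Theorem 1 on $\mathcal H_r$ to the observations outside $O_K$, and define $W$ as above. This gives the required independence. By (2.2) and (2.3), the coupling error $\Delta$ satisfies

$$
\frac{\mathbb E\Delta}{n}\lesssim\epsilon_K\rho_n^2,\qquad 
\epsilon_K=\sum_{k\in\{1,2,4,\dots\}}\frac{k^\beta\log^7(ek)}{(k+K)^{1/p}}\longrightarrow0\quad(K\to\infty).
$$

We have $|\xi|\le\sum_k'\sqrt k\,\xi_k^*$, so (2.2) also gives $|\xi|/n=o_{\mathbf P}(\rho_n)$. Arguing as in (4.4), for fixed $K$,

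$$
\|\Lambda_n-\Lambda^K\|_{\mathcal H_r}\le\Delta/n+o_{\mathbf P}(\rho_n^2),\qquad \|\Lambda^K\|_{\mathcal H}=o_{\mathbf P}(1).
$$

For a constant $\delta>0$, Lemma 3 and $\rho_n\ge\delta_n$ give $\mathbb E\,\Xi(\delta,r)\lesssim(\delta^{\alpha/2}+o(1))\rho_n^2$.

Choose $K$ large and $\delta$ small. By Markov's inequality and (4.3), with probability at least $1-\eta$ the bound (3.5) applies and the expression in braces is at most $r^2/2$. The distance is then at most $2r=\eta\rho_n$. ∎

## 5. Proofs of the lower bounds and the impossibility result

Throughout this section, $P$ is uniform on $[0,1]$ and $f_0=0$. Both estimators maximize a criterion $2S(f)-N(f^2)$, where

$$
\begin{array}{lll}
S(\phi)=\sum_i\xi_i\phi(X_i),&N(\phi)=\sum_i\phi(X_i)&\text{in regression},\\[2pt]
S(\phi)=\sigma\sqrt n\,W(\phi),&N(\phi)=nP\phi&\text{in white noise}.
\end{array}
$$

We identify intervals with their indicators. Each construction separates the marginal laws of the two estimators, so its conclusion holds for every coupling. In Sections 5.1–5.3, $I_1,\dots,I_m$ are equal intervals partitioning $[0,1/2)$.

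We use one entropy bound repeatedly. Take $m$ disjointly supported functions bounded by one, with coefficients in $[-b,b]$. If $b\lesssim m^{-1/\alpha}$, the supremum-norm entropy of their linear combinations is at most

$$
m\log\lceil b/\epsilon\rceil\lesssim\epsilon^{-\alpha}.\tag{5.1}
$$

### 5.1. The term $\rho_n$

Let the errors be i.i.d. with mean zero and finite variance, and put $t=n^{1/p}$. Suppose that, along the sequence of $n$ considered,

$$
n\,\mathbb P(|\xi_1|>t)\ge c_0,\qquad n\rho_n^2\ge n^{c_0}\tag{5.2}
$$

for some $c_0>0$. Define

$$
m=\lceil(n/t)^{\alpha\wedge1}\rceil,\qquad b=mt/n,\qquad \rho=\sqrt{bt/n}\asymp\rho_n,\qquad I_0=[1/2,1],
$$

$$
\mathcal F=\Big\{u\rho\mathbf 1_{I_0}+\sum_{j=1}^ma_j\mathbf 1_{I_j}:\ 0\le u\le1,\ \sum_j|a_j|\le ub\Big\}.
$$

*Entropy.* The sums over $j$ are differences of monotone functions bounded by $2b$. Their uniform entropy is therefore $\lesssim b/\epsilon$ [25, Theorem 2.7.5]. If $\alpha\ge1$, then $b\le2$, and (F) follows.

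If $\alpha<1$, then $b/m\asymp m^{-1/\alpha}$, so $b/\epsilon\lesssim\epsilon^{-\alpha}$ for $\epsilon\ge b/m$. For smaller $\epsilon$, counting lattice points in the $\ell_1$ ball gives entropy at most $m\log(Cb/(m\epsilon))\lesssim\epsilon^{-\alpha}$. So (F) holds in this case too.

*White noise.* Comparing with $f=0$ gives

$$
n\|\tilde f_n(\sigma)\|^2\le2\rho|S(I_0)|+2b\max_{j\ge1}|S(I_j)|=O_{\mathbf P}\big(\sqrt{bt\log n}\big).
$$

Since $bt=n\rho^2$ grows polynomially, $\|\tilde f_n(\sigma)\|=o_{\mathbf P}(\rho)$.

*Regression.* With probability tending to one, $N(I_j)\le n/m$ for every $j\ge1$, and at least $n/3$ observations lie in $[0,1/2)$. Condition on such a design.

Partial sums of the errors in a cell have variance at most $\sigma^2n/m=o(t^2)$. If the cell contains an error of absolute value above $t$, some partial sum exceeds $t/2$ in absolute value. By Ottaviani's inequality, the probability that $|S(I_j)|>t/4$ is at least half the probability that the cell contains such an error. The cells are conditionally independent. By (5.2), some $j\ge1$ therefore has $|S(I_j)|>t/4$ with probability bounded away from zero.

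On this event, start from a point of $\mathcal F$ with $u<1$. Increase $u$ at unit speed, and move $a_j$ with velocity $b\operatorname{sgn}S(I_j)$. This direction is feasible, and half the derivative of the criterion is at least

$$
b\big(t/4-ub\,n/m\big)-\rho|S(I_0)|-un\rho^2=bt\big(1/4-2u-o_{\mathbf P}(1)\big).
$$

Hence, with probability bounded away from zero, every LSE has $u\ge1/9$ and norm at least $\rho/13$. The two estimators are then at distance $\gtrsim\rho_n$.

### 5.2. The term $\nu_n$

Let $\alpha>1$, and take Rademacher errors. Put $m=2n$, $b=n^{-1/\alpha}$, $I_0=[1/2,1]$, and

$$
\mathcal F=\Big\{u\sqrt{2b}\,\mathbf 1_{I_0}+\sum_{j=1}^ma_j\mathbf 1_{I_j}:\ 0\le u\le1,\ |a_j|\le ub\Big\}.
$$

Condition (F) follows from (5.1). In both models,

$$
\sum_ja_j^2N(I_j)\le nb^2=o(nb),\qquad \sqrt b\,S(I_0)=o_{\mathbf P}(nb).
$$

Maximize the criterion over the $a_j$ and divide by $nb$. Uniformly in $u$, the result is

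$$
2uc_n-u^2+o_{\mathbf P}(1),\qquad c_n=\frac1n\sum_{j=1}^m|S(I_j)| .
$$

In regression, $c_n\le N([0,1/2))/n=1/2+o_{\mathbf P}(1)$. In white noise, the $S(I_j)$ are independent centered normals of variance $1/4$, so $c_n\to\sqrt{2/\pi}\in(3/4,1)$.

With probability tending to one, the two optimal values of $u$ differ by at least $1/4$. The estimators are then at distance at least $\sqrt b/4=\nu_n/4$.

### 5.3. The term $\tau_n$

Take Rademacher errors, and set

$$
\gamma=\frac{\alpha}{2+\alpha},\quad m=\lceil n^\gamma\rceil,\quad m'=\lceil m^\gamma\rceil,\quad b=\sqrt{m/n},\quad b'=\sqrt{m'/m}.
$$

Let $I_0\subset[1/2,1]$ be an interval of length $\eta m/n$, where the constant $\eta>0$ is chosen below. Divide it into $m'$ equal parts. Let $\phi_l$ equal $1$ on the left half of part $l$, $-1$ on its right half, and $0$ elsewhere. Define

$$
\mathcal F=\Big\{u\mathbf 1_{I_0}+\sum_{l=1}^{m'}\omega_l\phi_l+\sum_{j=1}^ma_j\mathbf 1_{I_j}:\ 0\le u\le1,\ |\omega_l|\le b',\ |a_j|\le ub\Big\}.
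$$

Since $b\asymp m^{-1/\alpha}$ and $b'\asymp(m')^{-1/\alpha}$, condition (F) follows from (5.1).

*Both estimators have $u=1$.* In both models, $bS(I_j)$ is asymptotically normal with variance $1/2$, and $b^2N(I_j)\to1/2$. Distinct cells are asymptotically pairwise independent. By Chebyshev's inequality there is an absolute $c_1>0$ such that, with probability tending to one, at least $c_1m$ cells satisfy

$$
b|S(I_j)|>1,\qquad b^2N(I_j)\le3/4 .
$$

If $u<1$, increase $u$ at unit speed and move these $a_j$ with velocities $b\operatorname{sgn}S(I_j)$. All members of $\mathcal F$ are bounded by $2$. So half the derivative of the criterion is at least

$$
c_1m/4-|S(I_0)|-2N(I_0)=m\big(c_1/4-2\eta+o_{\mathbf P}(1)\big).
$$

This is positive for $\eta=c_1/20$. Hence $u=1$ with probability tending to one.

*The coefficients $\omega_l$ differ.* When $u=1$, the optimal $\omega_l$ is the truncation to $[-b',b']$ of

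$$
\frac{S(\phi_l)-N(\phi_l)}{N(\phi_l^2)} .
$$

The denominator is $(1+o_{\mathbf P}(1))\eta/b'^2$. In white noise, $N(\phi_l)=0$, and the numerator has variance $\eta/b'^2$. In regression, the numerator is $\sum_i(\xi_i-1)\phi_l(X_i)$, which has twice that variance.

By the bivariate central limit theorem and Chebyshev's inequality, the average of $(\omega_l/b')^2$ over $l$ converges in probability to

$$
\mathbb E\min\{1,Z^2/\eta\}\ \text{ in white noise},\qquad \mathbb E\min\{1,2Z^2/\eta\}\ \text{ in regression},
$$

where $Z$ is standard normal. These limits differ. The squared norm of the projection onto the span of the $\phi_l$ is this average multiplied by $\eta m'/n\asymp\tau_n^2$. So the estimators are at distance $\gtrsim\tau_n$ with probability tending to one.

### 5.4. Putting the pieces together

*Proof of Theorem 3.* Use the construction corresponding to the largest of the three rates. If this is $\rho_n$, take symmetric errors with $\mathbb P(|\xi_1|>t)=1\wedge t^{-p}$. Then (5.2) holds, because $\rho_n\ge\tau_n$. The rate $\nu_n$ can be the largest only if $\alpha>1$. ∎

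*Necessity in Theorem 4.* Let $p=p_\alpha$. If (1) fails, there are $t_j\to\infty$ with $t_j^p\,\mathbb P(|\xi_1|>t_j)$ bounded away from zero. Then (5.2) holds along $n=\lfloor t_j^p\rfloor$, with $\rho_n=\delta_n$. Section 5.1 shows that (2) fails. ∎

*Proof of Proposition 3.* Let $q=1/100$. Let $\xi_1$ equal $-q$ with probability $1-q$, and $1-q$ with probability $q$. Take $m=\lceil n\delta_n^2\rceil$ disjoint intervals of length $4/n$. Let $\mathcal F$ consist of the linear combinations of their indicators with coefficients in $[-q,q]$. Its bracketing entropy is at most $m\log\lceil C\delta_n/\epsilon\rceil\lesssim\epsilon^{-\alpha}$.

The probability that an interval is nonempty and contains only negative errors tends to $e^{-4q}-e^{-4}>0.94$. On such an interval, every LSE equals $-q$. These events are asymptotically pairwise independent. So the average coefficient of the LSE is at most $-0.8q$ with probability tending to one.

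The white noise coefficients are independent, symmetric and bounded, so their average tends to zero. The distance is therefore at least $0.7q\sqrt{4m/n}\asymp\delta_n$ with probability tending to one. ∎

## 6. Remaining proofs

### 6.1. Proof of Lemma 1

Write $D=D(x_1,\dots,x_m)$ and $L=1+\log_2m$. If $D=0$, every function in $\mathcal G$ vanishes at the $x_i$, so assume $D>0$.

Fix a set $J$ of $s\ge1$ indices. Let $\mathcal K_J\subset\mathbb R^J$ be the closure of $\{(g(x_i))_{i\in J}:g\in\mathcal G\}$, and let $\|\cdot\|_J$ be its support function. We write $\Pi_E$ for the orthogonal projection onto $E$.

**Claim.** Every subspace $E\subset\mathbb R^J$ of dimension $d\ge1$ has a subspace $E'$ of dimension greater than $d/2$ such that

$$
\mathbb E\|\Pi_{E'}G\|_J\le CDL\sqrt{s/d}.
$$

To prove the claim, put $\eta=2D\sqrt s/d$. By the definition of $D$, a maximal packing covers $\mathcal K_J$ with at most $2^d$ Euclidean balls of radius $\eta$. Let $B_E$ be the unit ball of $E$. The body $\mathcal K=\Pi_E\mathcal K_J+\eta B_E$ is then covered by $2^d$ balls of radius $2\eta$.

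Apply (T3) in $E$, and normalize $T$ so that

$$
\mathbb E\,\mathfrak g_{\mathcal K}(T^{-1}G)=\sqrt d,\qquad \mathbb E\,h_{\mathcal K}(TG)\le CL\sqrt d .
$$

Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $T$, and put $l=\lceil d/2\rceil$. Let $E''$ be the span of the first $l$ eigenvectors.

By Markov's inequality, $T^{-1}\Pi_{E''}G$ lies in $2\sqrt d\,\Pi_{E''}\mathcal K$ with probability at least $1/2$. Its density on $E''$ is at most $\lambda_l^l$. That set has volume at most

$$
2^d(4\eta\sqrt d)^l\operatorname{vol}(B_{E''})\le(C\eta)^l .
$$

Hence $\lambda_l\ge c/\eta$. Let $E'$ be the span of eigenvectors $l,\dots,d$. By (T1), applied to the seminorm $h_{\mathcal K}(T\,\cdot)$,

$$
\mathbb E\|\Pi_{E'}G\|_J\le\mathbb E\,h_{\mathcal K}(\Pi_{E'}G)\le\lambda_l^{-1}\,\mathbb E\,h_{\mathcal K}(TG)\le C\eta L\sqrt d .
$$

This proves the claim.

Apply the claim first to $\mathbb R^J$, and then repeatedly to the remaining orthogonal complement. In at most $L$ steps we obtain mutually orthogonal projections $\Pi_j$ that sum to the identity. Let $d_j$ be the dimension at step $j$, so that $\operatorname{rank}\Pi_j\le d_j$. With $e_i$ the coordinate vectors, put

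$$
B=\sum_j\sqrt{d_j/s}\;\Pi_j,\qquad u_i=B^{-1}e_i\quad(i\in J).
$$

Then $\mathbb E\|BG\|_J\le CDL^2$ and $\sum_{i\in J}|u_i|^2\le sL$. So at least half of the indices in $J$ have $|u_i|^2\le2L$.

For these indices, the vectors $v_i=u_i/\sqrt{2L}$ and the seminorm $\sqrt{2L}\,\|B\,\cdot\|_J$ give the required representation. The Gaussian mean of this seminorm is at most $CDL^{5/2}$.

Start with $J=\{1,\dots,m\}$, and repeat the construction on the indices not yet treated. At most $L$ rounds are needed. Take the orthogonal direct sum of the spaces and the sum of the seminorms. ∎

### 6.2. Proof of Lemma 2

Let $S=\sum_iV_i$, $\Sigma=\operatorname{Cov}S$, $L=\log(ek)$ and $\ell=\mathbb E\|G\|_*$. The law of $\Sigma^{1/2}G$ is symmetric. By Kantorovich duality and mollification, it suffices to prove

$$
|\mathbb EF(S)-\mathbb EF(\Sigma^{1/2}G)|\le CL^{5/2}\ell\tag{6.1}
$$

for smooth $F$ satisfying $|\langle\nabla F(x),z\rangle|\le\|z\|_*$ for all $x,z$.

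**Step 1: interpolation.** For $0\le s\le1$, put

$$
\Gamma=s\Sigma+LI,\qquad F_s(x)=\mathbb EF(x+\Gamma^{1/2}G),\qquad\Phi(s)=\mathbb EF_s(\sqrt{1-s}\,S).
$$

The values $\Phi(0)$ and $\Phi(1)$ are within $\sqrt L\,\ell$ of the respective expectations in (6.1).

Let $V_i'$ be independent copies of the $V_i$, and let $\vartheta$ be an independent uniform variable on $[0,1]$. Write

$$
x=\sqrt{1-s}\,S,\qquad v_i=V_i',\qquad w_i=\sqrt{1-s}\,(\vartheta V_i'-V_i).
$$

Since $V_i$ is centered, Taylor's formula gives

$$
\mathbb E\langle V_i,\nabla F_s(x)\rangle=\sqrt{1-s}\;\mathbb E\,\nabla^2F_s(x+w_i)[v_i,v_i].
$$

Consequently, for $0<s<1$,

$$
\Phi'(s)=-\frac12\,\mathbb E\sum_i\Psi(v_i,w_i),\qquad 
\Psi(v,w)=\big(\nabla^2F_s(x+w)-\nabla^2F_s(x)\big)[v,v].\tag{6.2}
$$

We bound the sum for each fixed realization of $x,(v_i),(w_i)$.

We have $|v_i|,|w_i|\le2$. Each value of $V_i$ has probability at least $1/4$, so $\sum_iv_iv_i^\top$ and $\sum_iw_iw_i^\top$ are both at most $16\Sigma$. Also $\Sigma\preceq\lambda\Gamma$, where $\lambda=\min\{1/s,k\}$. If $\mathbf V$ and $\mathbf W$ are the matrices with columns $v_i$ and $w_i$, then

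$$
\|\Gamma^{-1/2}\mathbf V\|_{\rm op},\ \|\Gamma^{-1/2}\mathbf W\|_{\rm op}\le4\sqrt\lambda.\tag{6.3}
$$

**Step 2: shrinking the increments.** Put $E_t=e^{-t\Gamma^{-1}}$, $B_t=\Gamma^{-1/2}E_t$ and $\chi_t=\|B_t\|_{\rm op}$. Then $\chi_t\le L^{-1/2}$, and $\Psi(E_tv,E_tw)\to0$ as $t\to\infty$. Writing $v_t=E_tv$ and $w_t=E_tw$, we have

$$
-\frac d{dt}\Psi(v_t,w_t)=2\big(\nabla^2F_s(x+w_t)-\nabla^2F_s(x)\big)[\Gamma^{-1}v_t,v_t]+\nabla^3F_s(x+w_t)[\Gamma^{-1}w_t,v_t,v_t].
$$

A Gaussian change of variables gives

$$
\nabla F_s(x+w)=\mathbb E\Big[\nabla F(x+\Gamma^{1/2}G)\exp\big(\langle\Gamma^{-1/2}w,G\rangle-\tfrac12|\Gamma^{-1/2}w|^2\big)\Big].
$$

Differentiating this identity once and twice in $w$, we find

$$
-\frac d{dt}\sum_i\Psi(E_tv_i,E_tw_i)=\mathbb E\big\langle\nabla F(x+\Gamma^{1/2}G),\,b_t(G)\big\rangle,\tag{6.4}
$$

where $b_t(G)=B_t\Gamma^{-1/2}\sum_i(v_iR_i+w_iR_i')$ and

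$$
y_i=\langle B_tv_i,G\rangle,\quad z_i=\langle B_tw_i,G\rangle,\quad c_i=\langle B_tv_i,B_tw_i\rangle,\quad\mathcal E_i=e^{z_i-|B_tw_i|^2/2},
$$

$$
R_i=2\{\mathcal E_i(y_i-c_i)-y_i\},\qquad R_i'=\mathcal E_i\{(y_i-c_i)^2-|B_tv_i|^2\}.
$$

Both $R_i$ and $R_i'$ have mean zero. The absolute value of (6.4) is at most $\mathbb E\|b_t(G)\|_*$.

**Step 3: bounding $b_t$.** Let $\mu=\chi_t+\max_i(|y_i|\vee|z_i|)$. The partial derivatives of $R_i$ and $R_i'$ with respect to $y_i$ and $z_i$ are

$$
2(\mathcal E_i-1),\qquad2\mathcal E_i(y_i-c_i),\qquad2\mathcal E_i(y_i-c_i),\qquad R_i' .
$$

Each is at most $C\mu e^{C\mu}$ in absolute value.

The Jacobian of $b_t$ is a sum of four matrices of the form

$$
B_t(\Gamma^{-1/2}\mathbf U)\,\mathbf D\,(B_t\mathbf U')^\top,\qquad\mathbf U,\mathbf U'\in\{\mathbf V,\mathbf W\},
$$

where $\mathbf D$ is diagonal, with these derivatives as entries. By (6.3) and $\|E_t\|_{\rm op}\le1$,

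$$
\|Db_t(G)\|_{\rm op}\le C\lambda\chi_t\,\mu e^{C\mu}.
$$

The $2k$ Gaussian variables $y_i,z_i$ have standard deviations at most $2\chi_t$, and $\chi_t\sqrt L\le1$. The Gaussian maximal inequality and Gaussian concentration give $\mathbb E\,\mu e^{C\mu}\le C'\chi_t\sqrt L$. By (T2) and (T1),

$$
\mathbb E\|b_t(G)\|_*\le C\lambda\sqrt L\,\ell\,\chi_t^2 .
$$

The spectrum of $\Gamma$ lies in $[1,2k]$. Hence $\chi_t^2\le\min\{1,1/t\}e^{-t/(2k)}$, and $\int_0^\infty\chi_t^2\,dt\le CL$. Integrating (6.4) in $t$ and using (6.2), we obtain

$$
|\Phi'(s)|\le C\min\{1/s,k\}\,L^{3/2}\ell .
$$

Integration in $s$ proves (6.1). ∎

### 6.3. Proof of Lemma 3

The use of maximum-norm covers for quadratic processes is as in [22]. Condition on the design, and put

$$
\hat r=r\vee\sup_{h\in\mathcal H_r}\|h\|_{L_2(\mathbb P_n)},\qquad\hat\delta=\delta\vee\sup_{g\in\mathcal H_\delta}\|g\|_{L_2(\mathbb P_n)} .
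$$

For $0<u\le A\hat r$, cover $\mathcal H_\delta$ in the maximum norm on the sample at radius $u/\hat r$, with centers in $\mathcal H_\delta$. For each center $g'$, cover $\mathcal H_r$ at radius $u/\hat\delta$ in $L_2$ of the probability measure proportional to $g'^2\,d\mathbb P_n$. If $g'$ vanishes on the sample, a single function suffices.

Every product $gh$ is then within $2u$ in $L_2(\mathbb P_n)$ of a product of centers. By (T4) and (F), the logarithm of the number of such products is

$$
\lesssim(\hat r/u)^\alpha\log^2(enA\hat r/u)+(\hat\delta/u)^\alpha .
$$

The product class contains zero and has $L_2(\mathbb P_n)$ radius at most $A\hat r$. Symmetrization, Dudley's bound for the second moment, and Hölder's inequality give

$$
\sqrt n\,\big(\mathbb E\,\Xi(\delta,r)^2\big)^{1/2}\lesssim(\mathbb E\hat r^2)^{1/2}\log(en)+(\mathbb E\hat\delta^2)^{\alpha/4}(\mathbb E\hat r^2)^{1/2-\alpha/4}.\tag{6.5}
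$$

Take $\delta=r$ in (6.5), and use $\hat r^2\le r^2+\Xi(r,r)$. This yields

$$
\mathbb E\hat r^2\le r^2+Cn^{-1/2}\log(en)\,(\mathbb E\hat r^2)^{1/2},
$$

so $\mathbb E\hat r^2\lesssim r^2$. In the same way, $\mathbb E\hat\delta^2\lesssim\delta^2$. Substituting both bounds in (6.5) proves the lemma. ∎
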